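# Parents Are Never Rejected: Toward a Short Proof of the Markov Blanket Guarantee of HENCE-X

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HENCE-X explains a prediction of a deep graph network by selecting vertices of the input graph together with some of their features. Its authors, Lv, Zhang and Chen, show that the selected features form a Markov blanket of the prediction. Their proof uses four lemmas about an auxiliary Bayesian network to find a blanket there and carry it back to the original network. In this paper we prove the same theorem directly. A parent of the prediction variable passes every test that the algorithm applies to it, and so does the vertex carrying it. The search therefore collects all the parents, and any set containing them is a Markov blanket. The proof needs one elementary lemma on d-separation, which we also prove, and no outside result.

## 1 INTRODUCTION

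A deep graph network (DGN) computes its prediction from many features spread over many vertices, and its user would like to know which of them matter. For example, when a DGN assigns a research area to an author in a citation graph, the answer may rest on a few of her keywords and a few words in the titles of her papers. Such a list is complete if, given the list, the rest of the input says nothing more about the prediction. It is then called a *Markov blanket*.

The explainer HENCE-X of Lv, Zhang and Chen [3] builds such a list by searching outward from the target vertex. It rejects a vertex for good after a single failed test, and it may stop with most of the graph unvisited. The main theorem of [3], Theorem 3.7, states that the output is nevertheless a Markov blanket. The original proof accounts for everything the algorithm leaves out. This requires tracking three kinds of variables in a surrogate network, whether tested, skipped or never reached.

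In this work we track only what the algorithm must keep, namely the parents of the prediction variable. No conditioning set separates a variable from its parent, so no test can discard one. This idea is not new: Borboudakis and Tsamardinos [1] use it to analyze forward selection with early dropping. Our contribution is to show that, combined with an induction along a path of the input graph, it proves the whole guarantee of HENCE-X.

## 2 BACKGROUND AND DEFINITIONS

We recall the setting of [3] in lighter notation. The standard definitions of d-separation and perfect maps are in Section 7.1.

### 2.1 Model Behavior and Markov Blankets

Fix a pretrained DGN and a target vertex $t$ with finite computational graph $G_t$. Each vertex $v$ carries a finite set $\mathcal F_v$ of *feature variables*, which record whether its features are perturbed. These sets are disjoint, and their union is $\mathcal F$. The *prediction variable* $\Phi$ records the response of the DGN. The joint law of $\mathcal F\cup\{\Phi\}$ is the *model behavior distribution*, and $\mathcal B^*$ denotes a perfect map of it. For disjoint $A,S\subseteq\mathcal F$, we write $\mathrm{dep}(A\mid S)$ when $\Phi$ is not independent of $A$ given $S$.

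Two conventions of the analysis in [3] are in force throughout. First, $\Phi$ has no child in $\mathcal B^*$ [3, Section 2.3]. Second, independence tests return the true answer for the distribution.

**Definition 2.1 (Markov blanket).** *A Markov blanket of a node $Y$ in a directed graph is a set $S$ of other nodes that d-separates $Y$ from all nodes outside $S\cup\{Y\}$.*

In $\mathcal B^*$, this says exactly that $\Phi$ is independent of $\mathcal F\setminus S$ given $S$. As in [3], a blanket need not be minimal.

### 2.2 Necessary Vertices

The *basket* of a vertex $v$ is
$$K_v=\{X\in\mathcal F_v:\mathrm{dep}(X\mid\varnothing)\}.$$
If $K_v\neq\varnothing$, the *synthetic variable* $V_v$ is a one-to-one encoding of the variables in $K_v$. Testing $V_v$ is thus the same as testing the set $K_v$.

The *surrogate network* $\mathcal B'$ of [3] consists of $\Phi$, a chain $X\to\xi_X\to V_v$ for each $v$ and each $X\in K_v$, and the following edges. If $W$ is $\Phi$ or lies in the basket of a vertex other than $v$, then $V_v\to W$ is an edge exactly when $\mathcal B^*$ has an edge from $K_v$ to $W$. We need $\mathcal B'$ only because the hypothesis of the theorem is phrased in terms of it.

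**Definition 2.2 (Necessary vertex [3]).** *A vertex $v$ is necessary if $V_v$ exists and belongs to every Markov blanket of $\Phi$ in $\mathcal B'$.*

### 2.3 The HENCE-X Algorithm

Below is Algorithm 1 of [3], with each synthetic variable replaced by the set it encodes. The sets $E$, $U$ and $I$ hold the accepted, waiting and rejected vertices, and $Adj[u]$ is the set of neighbors of $u$ in $G_t$.

```
Algorithm 1: HENCE-X [3]

 1  compute the baskets K_v
 2  E ← ∅;  U ← {t};  I ← ∅;  M ← ∅
    /* growing */
 3  while some v ∈ U has dep(K_v | M) do
 4      select u ∈ U with the strongest dependence given M
 5      I ← I ∪ {v ∈ U : not dep(K_v | M)}
 6      U ← U \ {u}
 7      M_u ← {X ∈ K_u : dep(X | M)}
 8      if M_u = ∅ then I ← I ∪ {u}
 9      else accept u:  E ← E ∪ {u};  M ← M ∪ M_u;  U ← U ∪ (Adj[u] \ E)
10      U ← U \ I
    /* shrinking */
11  for v ∈ E do
12      if not dep(K_v | ⋃{M_w : w ∈ E \ {v}}) then E ← E \ {v}
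13  return E and the sets M_v for v ∈ E
```

The returned $E$ is the topological-level explanation, and the $M_v$ are the feature-level explanations.

The pseudo code in [3] starts from $V_t$, which is defined only when $K_t\ne\varnothing$. When $K_t=\varnothing$, we follow the text of [3, Section 3.2.4], which always starts by including the target: $t$ is accepted with $M_t=\varnothing$, and the loop begins with its neighbors. Section 4.2 treats the alternative of halting instead.

## 3 THE PROPOSED PROOF

The proof has two components: a description of the blankets of a childless node, and a check that the algorithm returns one of them. We state the results here and prove them in full in Section 7.2.

### 3.1 Blankets of a Childless Node

The following lemma is the childless case of Pearl's classical description of Markov blankets [5].

**Lemma 3.1.** *Let $Y$ be a node with no child in a directed graph, and let $A$ and $S$ be disjoint sets of other nodes.*

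*(a) If $A$ contains a parent of $Y$, then $S$ does not d-separate $Y$ from $A$.*

*(b) If $S$ contains all parents of $Y$, then $S$ d-separates $Y$ from $A$.*

*In particular, $S$ is a Markov blanket of $Y$ if and only if it contains all parents of $Y$.*

Applied to $\mathcal B^*$, the lemma reduces our task to showing that the output contains the parents of $\Phi$. Applied to $\mathcal B'$, it identifies the necessary vertices as those that carry such a parent.

### 3.2 Guarantee of the Algorithm

By part (a), the algorithm never rejects a necessary vertex. If the necessary vertices are connected to the target, it therefore reaches them all.

**Theorem 3.2 ([3], Theorem 3.7).** *Suppose that the model behavior distribution has a perfect map $\mathcal B^*$. Suppose also that each necessary vertex $v$ is the end of a path $t=v_0,v_1,\dots,v_k=v$ in $G_t$ on which $v_1,\dots,v_k$ are necessary. Then Algorithm 1 terminates, and its output $M^*=\bigcup_{v\in E}M_v$ is a Markov blanket of $\Phi$ in $\mathcal B^*$.*

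The theorem on which [3] bases its factual and counterfactual explanations follows from the same argument.

**Corollary 3.3 ([3], Theorem 3.8).** *Under the same hypotheses, the returned set $E$ is such that $\{V_v:v\in E\}$ is the set of parents of $\Phi$ in $\mathcal B'$.*

## 4 EVALUATION

### 4.1 Comparison with the Original Proof

The proof in [3] is the only earlier proof of Theorem 3.2 that we know of. Table 1 shows what becomes of each of its ingredients.

| Ingredient of [3] | Purpose | In this paper |
|---|---|---|
| Theorem 3.1 (from [7]) and Proposition 3.2 | Justify screening by baskets | Lemma 3.1(a) with $S=\varnothing$ |
| Lemma 3.3 | Transfer a blanket from $\mathcal B'$ to $\mathcal B^*$ | Not needed |
| Lemmas 3.4 and 3.5 | Relate vertex tests to feature tests through active paths in $\mathcal B'$ | Not needed |
| Lemma 3.6 | Show that the variables never reached can be ignored | Induction along a path in $G_t$ |
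| Proof of Theorem 3.7 | Handle the tested variables, three groups of untested ones, and shrinking | One implication, (1), covers every test |

**Table 1: Ingredients of the original proof and their replacements.**

Our proof also never requires d-separation in $\mathcal B'$ to agree with the outcomes of the tests. Nor does it use the selection rule in line 4, so the theorem holds for any choice of $u\in U$.

### 4.2 A Target with an Empty Basket

One could instead let the algorithm halt with empty output when $K_t=\varnothing$. The theorem then remains true if the paths in its hypothesis are understood to consist entirely of necessary vertices, $t$ included. Indeed, $t$ is not necessary in this case, so no vertex is. Hence $\Phi$ has no parent, and $\varnothing$ is a blanket.

One of these two readings is required for any proof. Let $G_t$ be a single edge $tv$ with independent fair binary features $X_t$ and $X_v$, and let $\Phi$ be a one-to-one function of $X_v$. The graph $X_v\to\Phi$, with $X_t$ isolated, is a perfect map. Here $K_t=\varnothing$, yet the empty set is not a blanket.

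## 5 RELATED WORK

**Markov Blanket Discovery.** Markov blankets and d-separation are developed in Pearl's book [5], and the grow-shrink scheme is due to Margaritis and Thrun [4]. Ramsey, Zhang and Spirtes [6] call the dependence of adjacent variables under every conditioning set *adjacency-faithfulness*. Wahl, Ninad and Runge [8] observe that it passes to groups of variables, and our implication (1) is an instance of this. Blocking a path at its first interior node, as in Lemma 3.1(b), is also standard; see [2] for a recent use.

**Explaining DGNs by Markov Blankets.** Vu and Thai [7] brought Markov blankets to DGN explanation. They proved that marginal screening retains the minimal blanket of a childless target. The algorithm studied here, the notion of a necessary vertex, and the statements of Theorem 3.2 and Corollary 3.3 are due to Lv, Zhang and Chen [3].

**Our Proof vs. the Analysis of Early Dropping.** The closest argument to ours is that of Borboudakis and Tsamardinos [1]. They show that one run of forward selection with early dropping keeps every variable adjacent to the target, because no such variable can be d-separated from it. Their algorithm has all variables as candidates from the start and tests them singly. HENCE-X tests whole vertices and sees a vertex only after accepting one of its neighbors. Their result thus does not apply as stated, and we adapt its idea.

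## 6 CONCLUSION

The guarantee of HENCE-X rests on two facts: no test rejects a parent of the prediction variable, and the vertices carrying parents can be reached from the target through one another. Arguing from these facts proves the theorem under its original hypotheses, without the four lemmas on the surrogate network.

## 7 SUPPLEMENTARY MATERIALS

### 7.1 Definitions

**Definition 7.1 (d-separation [5]).** *Consider a path in a directed graph, whose edges may be traversed in either direction. An interior node is a collider if both of its edges on the path point into it. A set $S$ blocks the path if some interior non-collider is in $S$, or if some collider is outside $S$ and has no descendant in $S$. The set $S$ d-separates two sets of nodes if it blocks every path between them.*

**Definition 7.2 (Perfect map [5]).** *A directed acyclic graph is a perfect map of a distribution if, for all disjoint sets $A,B,S$ of variables, $A$ and $B$ are independent given $S$ exactly when $S$ d-separates them.*

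### 7.2 Proofs

**Proof of Lemma 3.1.** (a) The edge from the parent to $Y$ is a path with no interior node, so it cannot be blocked.

(b) Every path from $Y$ to $A$ begins $Y\leftarrow X$ for some parent $X\in S$. The node $X$ is interior because $X\notin A$, and it is a non-collider because this edge points out of it. So $S$ blocks the path.

For the last assertion, let $A$ consist of all nodes outside $S\cup\{Y\}$. □

**Proof of Theorem 3.2.** Let $P$ be the set of parents of $\Phi$ in $\mathcal B^*$, and let $P_v=P\cap\mathcal F_v$. By Lemma 3.1, it suffices to show that the algorithm terminates with $P\subseteq M^*$.

Since $\mathcal B^*$ is a perfect map, Lemma 3.1(a) gives, for all disjoint $A,S\subseteq\mathcal F$,
$$A\cap P\neq\varnothing\ \Longrightarrow\ \mathrm{dep}(A\mid S).\tag{1}$$
In particular $P_v\subseteq K_v$. So in $\mathcal B'$, where $\Phi$ is also childless, its parents are the $V_v$ with $P_v\ne\varnothing$. By Lemma 3.1, a vertex $v$ is necessary exactly when $P_v\neq\varnothing$.

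***Step 1. Nothing necessary is rejected.*** By lines 6, 9 and 10, the set $U$ is disjoint from $E\cup I$ whenever line 3 is reached. Each iteration therefore adds a new vertex $u$ to $E\cup I$, and the algorithm terminates. Also, $M$ contains only features of vertices in $E$, so the tests in lines 3, 5 and 7 never condition on a feature of the vertex being tested. Neither does the test in line 12.

Now let $v$ be necessary. By (1), every test of $K_v$ or of a member of $P_v$ reports dependence. Thus, if $v$ is selected, then $M_v\supseteq P_v\neq\varnothing$ and $v$ is accepted. Moreover, $v$ never enters $I$, and line 12 never removes it.

***Step 2. Everything necessary is reached.*** While a necessary vertex is in $U$, the condition in line 3 holds. As it never enters $I$, it can leave $U$ only by being selected. So every necessary vertex that enters $U$ is accepted. By line 9, every necessary neighbor of an accepted vertex is then accepted too.

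The target is accepted first. Indeed, if $K_t\neq\varnothing$, then with $M=\varnothing$ the definition of the basket makes line 3 succeed and line 7 return $M_t=K_t$. If $K_t=\varnothing$, the target is accepted at initialization (Section 2.3). Induction along the paths in the hypothesis now shows that every necessary vertex $v$ is accepted. By Step 1, it stays in $E$ and has $P_v\subseteq M_v$. Hence $P\subseteq M^*$. □

**Proof of Corollary 3.3.** By the preceding proof, every necessary vertex $w$ lies in $E$ throughout the shrinking phase, with $P_w\subseteq M_w$. So when line 12 tests a vertex $v$ that is not necessary, the conditioning set contains $P$. By Lemma 3.1(b), the test reports independence and $v$ is removed. The returned $E$ is therefore the set of necessary vertices, whose synthetic variables are the parents of $\Phi$ in $\mathcal B'$. □
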